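# On local recovery conditions and the Restricted Isometry Property in Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Restricted Isometry Property (RIP) in levels guarantees recovery by $\ell^1$ minimization when its constant lies below a threshold of order $(l\eta)^{-1/2}$. Here $l$ is the number of levels and $\eta$ is the largest ratio of two local sparsities. For general matrices this order cannot be improved, but in imaging distant levels barely interact. We replace the single condition by one condition for each level, measured after a diagonal rescaling. The resulting theorem contains that of Bastounis and Hansen and sharpens its $\ell^2$ estimate. It allows $l\eta$ to be replaced by a quantity that involves only interacting levels. For every pattern of interactions, the new threshold is optimal up to an absolute constant. As an application, we show that density-compensated Fourier samples on equiangular digital lines satisfy the RIP in levels, and give uniform recovery, once the number of lines is a constant multiple of the largest local sparsity. This holds for Meyer wavelets and for compactly supported $C^2$ wavelets, provided that the frequency grid is larger than the wavelet bandwidth by a constant factor.**

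## I. Introduction

Many scanning devices measure only part of the Fourier transform of an image. If $w\in\mathbb C^n$ holds the wavelet coefficients of the image, the data satisfy $\|Uw-y\|_2\le\epsilon$ for a subsampled Fourier-wavelet matrix $U\in\mathbb C^{m\times n}$. One then reconstructs by solving

$$\min_{w'\in\mathbb C^n}\|w'\|_1\quad\text{subject to}\quad\|Uw'-y\|_2\le\epsilon. \tag{1}$$

The outcome depends on how the non-zero coefficients are shared among the wavelet scales [3]. Bastounis and Hansen introduced the *RIP in levels* to express this [1], [2]. Their recovery theorem has a hypothesis that becomes stricter whenever a level is added or the local sparsities move apart. Both tend to happen as the resolution increases.

The purpose of this paper is to remove that global dependence, without changing (1), whenever the structure of $U$ permits it. The main result is Theorem 1, and Theorem 2 shows that the conditions derived from it have the right order. Theorems 3 and 4 then address the conjecture on radial lines made in [1]. All proofs are in Section V.

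## II. Uniform recovery in levels

### A. (s,M)-sparsity and the RIP in levels

Let $0=M_0<\dots<M_l=n$, and let $P_j$ be the projection onto the $j$th level $\{M_{j-1}+1,\dots,M_j\}$. Let $s_1,\dots,s_l$ be positive integers, which we allow to exceed the sizes of the levels. A set is *$(\mathbf s,\mathbf M)$-sparse* if it has at most $s_j$ elements in level $j$ for every $j$. A vector is $(\mathbf s,\mathbf M)$-sparse if its support is. We write $\tilde s=\sum_js_j$ and $\eta=\max_{i,j}s_i/s_j$.

**Definition 1.** *Set $E=U^*U-I$. The RIP in levels ($\mathrm{RIP}_L$) constant of order $(2\mathbf s,\mathbf M)$ is*
$$\delta=\delta_{2\mathbf s,\mathbf M}=\max_T\|P_TEP_T\|,$$
*where $T$ ranges over the $(2\mathbf s,\mathbf M)$-sparse sets and $\|\cdot\|$ is the spectral norm.*

We also allow level weights $\omega_j>0$, and put

$$\|x\|_\omega=\sum_j\omega_j\|P_jx\|_1,\qquad \kappa_j=\omega_j\sqrt{s_j},\qquad K=\frac{\|\kappa\|_2^2}{\min_j\kappa_j^2}.$$

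Let $\sigma(w)$ be the distance in $\|\cdot\|_\omega$ from $w$ to the $(\mathbf s,\mathbf M)$-sparse vectors. Problem (1) is the case $\omega\equiv1$, in which $\|\kappa\|_2=\sqrt{\tilde s}$ and $K\le l\eta$.

For $\omega\equiv1$, Theorem 2 of [1] assumes

$$\delta<\frac1{\sqrt{l(\sqrt\eta+1/4)^2+1}}. \tag{2}$$

Up to constants, it bounds the $\ell^1$ error by $\sigma(w)+\sqrt{\tilde s}\,\epsilon$ and the $\ell^2$ error by $(l\eta)^{1/4}(\sigma(w)/\sqrt{\tilde s}+\epsilon)$.

The best published threshold that we know of is due to Traonmilin and Gribonval [4]. For $l\ge2$ it is

$$\delta<\Big(2+l\max_{i,j}\kappa_i^2/\kappa_j^2\Big)^{-1/2}. \tag{3}$$

Thus suitable weights remove $\eta$ but not $l$ (see also [7]). For $l=1$ the sharp threshold is $1/\sqrt2$ [5], [6]. Random sampling schemes with the $\mathrm{RIP}_L$ are given in [8]. Iterative methods that take $\mathbf s$ as an input admit thresholds free of $l$ and $\eta$ at higher order [9], but those results do not concern (1).

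### B. Is a global condition necessary?

Examples in [2] show that a condition on $\delta$ alone must involve $l$ and $\eta$. However, $\delta$ does not record *which* levels interact, and in practice few of them do.

**Example 1** (Fourier-wavelet matrices). Take a periodised tensor-product orthonormal wavelet basis of $L^2(\mathbb T^2)$ [10]. For $j\ge2$, let level $j$ consist of the wavelets of scale $2^{-j}$, and put all coarser basis functions in level 1. Write $f_x$ for the function with coefficients $x$. Given $\Omega\subset\mathbb Z^2$ and row weights $W\ge0$, set

$$Ux=\big(\sqrt{W(k)}\,\hat f_x(k)\big)_{k\in\Omega}. \tag{4}$$

For Meyer wavelets, level $j$ has its spectrum in $|k|_\infty<2^{j+2}/3$, and for $j\ge2$ also in $|k|_\infty>2^j/3$. Hence $P_iU^*UP_j=0$ for $|i-j|\ge2$, *whatever $\Omega$ and $W$ are*. Conditions (2) and (3) make no use of this.

## III. Localising the RIP in levels

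### A. Recovery results using rescaled constants

**Definition 2.** *For $d\in(0,\infty)^l$, let $D=\sum_id_iP_i$. The rescaled $\mathrm{RIP}_L$ constant, and the effective number of levels seen from level $j$, are*
$$\delta(d)=\max_T\|P_TDED^{-1}P_T\|,\qquad K_j(d)=\sum_{i=1}^l\Big(\frac{\kappa_id_j}{\kappa_jd_i}\Big)^2,$$
*where $T$ ranges over the $(2\mathbf s,\mathbf M)$-sparse sets. We put*
$$\rho=\max_j\ \inf_{d:\,\delta(d)<1}\ \delta(d)\sqrt{\frac{K_j(d)}{1-\delta(d)^2}}.$$

A scaling that grows away from level $j$ discounts the distant levels in $K_j(d)$. The price is that it amplifies the blocks of $E$ that couple distant levels, and this costs little when those blocks are small.

**Theorem 1.** *Suppose that for each level $j$ there is a scaling $d$, which may depend on $j$, such that*

$$\delta(d)<\frac1{\sqrt{1+K_j(d)}}. \tag{5}$$

*Equivalently, suppose that $\rho<1$. Let $\|Uw-y\|_2\le\epsilon$. Then every $\widetilde w$ with $\|U\widetilde w-y\|_2\le\epsilon$ and $\|\widetilde w\|_\omega\le\|w\|_\omega$ satisfies*

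$$\|w-\widetilde w\|_\omega\le\frac{4\sigma(w)+8\|\kappa\|_2\,\epsilon}{1-\rho}, \tag{6}$$

$$\|w-\widetilde w\|_2\le4\epsilon+\frac{8\sqrt{\delta K}}{1-\rho}\Big(\frac{\sigma(w)}{\|\kappa\|_2}+2\epsilon\Big). \tag{7}$$

*In particular, for $\omega\equiv1$ these bounds hold for solutions to (1). The scalings play no part in the reconstruction.*

**Remark 1.** For $d\equiv1$, condition (5) reads $\delta<(1+K)^{-1/2}$, which follows from (2) and also from (3). Under (2) we have $\sqrt{\delta K}\le(l\eta)^{1/4}$. So Theorem 1 contains the theorem of [1], and the factor $(l\eta)^{1/4}$ is replaced by one that vanishes with $\delta$.

The proof combines the polytope decomposition of Cai and Zhang [5] with a least squares argument like the one behind Tropp's exact recovery condition [11]. Conjugation by growing weights is a classical device for proving decay, due to Combes and Thomas [12].

### B. Choosing the scaling

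We give two ways of verifying (5). The first uses only the ordinary constant $\delta$. Write $i\sim j$ if $i\ne j$ and $P_iU^*UP_j\neq0$, and set

$$\Lambda=\max_j\sum_{i\sim j}\frac{\kappa_i^2}{\kappa_j^2}.$$

**Corollary 1.** *If $\Lambda>0$ and*
$$\delta_{2\mathbf s,\mathbf M}<\frac{\sqrt2-1}{\sqrt\Lambda},$$
*then (6) and (7) hold, with $\rho\le2\delta\sqrt\Lambda/(1-\delta^2\Lambda)<1$.*

For example, take Meyer wavelets in (4), and suppose that the sparsities of adjacent levels differ by at most a factor $\lambda$. Then $\delta<0.29/\sqrt\lambda$ suffices for (1). This holds for every sampling pattern and every number of levels, even though $\eta$ may be as large as $\lambda^{l-1}$.

The second way allows all levels to interact weakly. With $T$ as before, define level-wise versions of the restricted isometry and orthogonality constants of [13]:

$$\theta_{ij}=\max_T\|P_TP_iEP_jP_T\|,\qquad\delta_0=\max_j\theta_{jj},\qquad\gamma=\max_j\sum_{i\ne j}\frac{\kappa_i}{\kappa_j}\theta_{ij}.$$

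**Corollary 2.** *Suppose that for some $\tau\in(0,1)$,*
$$\beta:=\delta_0+\frac\gamma{\sqrt\tau}<\sqrt{\frac{1-\tau}{2-\tau}}.$$
*Then (6) and (7) hold, with $\rho\le\beta/\sqrt{(1-\tau)(1-\beta^2)}<1$.*

Taking $\tau=1/2$ gives the condition $\delta_0+\sqrt2\gamma<1/\sqrt3$. Taking $\tau$ small shows that any $\delta_0<1/\sqrt2$ is allowed once $\gamma$ is below a bound that depends only on $\delta_0$. Thus the sharp one-level threshold is approached under weak coupling, uniformly in $l$ and $\eta$. The case $\Lambda=0$ is included here.

### C. Can these conditions be weakened?

**Theorem 2.** *Fix $\mathbf s$, $\omega$ and a level $j$. Let $\vartheta_i\ge0$, for $i\ne j$, satisfy $\sum_{i\ne j}\kappa_i\vartheta_i>\sqrt3\,\kappa_j$. Then there are $\mathbf M$ and $U$ such that:*

1) *$\theta_{ij}=\theta_{ji}\le\vartheta_i$ for $i\ne j$, all other $\theta_{ik}$ vanish, and $\delta\le\|\vartheta\|_2$;*
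2) *some $(\mathbf s,\mathbf M)$-sparse $w$ is not the unique minimizer of $\|w'\|_\omega$ subject to $Uw'=Uw$.*

Consequently, no array of bounds on the $\theta_{ij}$ whose value of $\gamma$ exceeds $\sqrt3$ can guarantee recovery.

The theorem also applies to Corollary 1. Prescribe any non-empty graph of permitted interactions, and let $j$ attain $\Lambda$. Take $\vartheta_i=\delta'\kappa_i/(\kappa_j\sqrt\Lambda)$ for $i\sim j$ and $\vartheta_i=0$ otherwise, so that $\|\vartheta\|_2=\delta'$. Recovery can then fail for every $\delta'>\sqrt{3/\Lambda}$. For every graph, every $\mathbf s$ and every $\omega$, the best threshold valid for all level sizes therefore lies between $(\sqrt2-1)/\sqrt\Lambda$ and $\sqrt3/\sqrt\Lambda$.

**Example 2** (The factor $\sqrt{\delta K}$ is needed in (7)). Let $j$ minimize $\kappa_j$. Let $v$ be a unit vector with $p\ge4s_j$ equal non-zero entries, all in level $j$, and put $U=I-vv^*$. Then $\gamma=0$ and $\delta=\delta_0=2s_j/p\le1/2$, so Theorem 1 applies. Also $\|v\|_\omega=\|\kappa\|_2\sqrt{2/(\delta K)}$.

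For $w=v$, $y=0$ and $\epsilon=0$, the minimizer is $0$. The $\ell^2$ error is $1\ge\sqrt{\delta K/2}\,\sigma(w)/\|\kappa\|_2$.

Next, with the levels large enough, let $w$ have $s_i$ entries equal to $\epsilon\omega_i/\|\kappa\|_2$ in each level $i$, away from the support of $v$. Put $y=Uw=w$. Then $\widetilde w=\epsilon\sqrt{\delta K/2}\,v$ is admissible in Theorem 1, $\sigma(w)=0$, and the $\ell^2$ error is at least $\epsilon\sqrt{\delta K/2}$.

## IV. Deterministic sampling along radial lines

It is conjectured in [1] that sufficiently many radial lines give a Fourier-wavelet matrix with the $\mathrm{RIP}_L$, or a small perturbation of one. An estimate of the number of lines is also asked for there. The closest results that we know of are [14] and [15]. The first needs a number of *random* angles proportional to the *total* sparsity, up to logarithms, and the second treats point masses. Both use exact lines, whereas the lines in [1] are rounded to the grid.

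Let $[\cdot]$ denote a nearest integer. For $\alpha\in[-1,1]$, the *digital lines* of slope $\alpha$ are
$$R_\alpha=\{(t,[\alpha t]):t\in\mathbb Z\}$$
and its reflection $R_\alpha^\top$ in the diagonal. Let $N$ be a power of two.

**Definition 3.** *Let $\mathcal A,\mathcal A'\subset[-1,1]$ be finite sets, each of which comes within $1/L$ of every point of $[-1,1]$. Let $\Omega$ consist of the points with $|k|_\infty<N/2$ on the lines $R_\alpha$ ($\alpha\in\mathcal A$) and $R_\alpha^\top$ ($\alpha\in\mathcal A'$). We say that $\Omega$ has angular resolution $1/L$.*

Any $Q\ge4$ equiangular lines qualify with $L=Q/(2\pi)$, since the tangent is 2-Lipschitz on $[-\pi/4,\pi/4]$. For Meyer wavelets and $N\ge2^{l+2}$, each $f_x$ is a trigonometric polynomial of degree below $N/2$. In that case $\hat f_x$ is exactly the normalised DFT of the $N\times N$ pixel values of $f_x$.

**Theorem 3.** *There are constants $c,C>0$, depending only on the wavelet, with the following property. Let $\Omega$ have angular resolution $1/L$, let $1\le s\le cL$, and suppose that one of the following holds:*

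1) *The wavelets are Meyer wavelets, $N\ge2^{l+2}$, and $s_j=s$ whenever $2^j>L/8$. The other $s_j$ are arbitrary.*
2) *The wavelets are compactly supported and of class $C^2$, $N\ge C2^l$, and $s_j=s$ for all $j$.*

*Then there are row weights $W$, independent of $\mathbf s$, for which the matrix (4) has $\delta\le1/4$ and, with $\omega\equiv1$, $\rho\le1/2$. In particular, every $(\mathbf s,\mathbf M)$-sparse $w$ is the unique minimizer of $\|w'\|_1$ subject to $\hat f_{w'}=\hat f_w$ on $\Omega$.*

The weights compensate for the crowding of the lines near the origin. They are needed to normalise the columns, and they do not appear in the last assertion. With noisy data, $\epsilon$ is measured in the weighted norm.

**Theorem 4.** *Take Meyer wavelets, any set $\Omega$ contained in $Q$ digital lines, and any weights $W\ge0$. If a level $j$ has $2^j\ge2048\,Q$, then*
$$\delta\ge\min\Big\{\frac12,\frac{s_j}{32Q}\Big\}.$$

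**Remark 2.** For Meyer wavelets with $N\ge2^{l+2}$, the least number of digital lines for which some weights give $\delta<1/2$ is, up to constants,

$$\max_j\min\{s_j,2^j\}.$$

Theorem 4 gives the lower bound. For the upper bound, call this maximum $s$ and take equiangular lines with $s\le\min\{c,1/8\}L$. Every level with $2^j>L/8$ then has $s_j\le s$, so Theorem 3 applies to a larger sparsity pattern.

Theorem 4 also shows that Theorem 1 is needed here. If $2^l\ge2048\,Q$, condition (2) forces $Q\ge s_l\sqrt{l\eta}/32$, however the weights are chosen.

## V. Proofs

### A. Proof of Theorem 1

The following lemma is a form of the decomposition in [5].

**Lemma 1.** *Let $v$ be a vector and let $s\ge1$ be an integer. There is a set $B\subseteq\operatorname{supp}v$ with $|B|\le s$ such that $v-P_Bv$ is a convex combination of vectors $x$ with*
$$\operatorname{supp}x\subseteq\operatorname{supp}v\setminus B,\qquad|\operatorname{supp}x|\le s-|B|,\qquad\|x\|_2\le\|v\|_1/\sqrt s.$$

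*Proof.* Assume $v\ne0$. Put $a=\|v\|_1/s$ and $B=\{k:|v_k|>a\}$. The numbers $|v_k|/a$ with $k\in\operatorname{supp}v\setminus B$ lie in $[0,1]$ and sum to at most $s-|B|$. The polytope defined by these constraints has vertices with entries in $\{0,1\}$. Multiply the vertices by $a$ and restore the phases of $v$. ∎

A Hermitian matrix has norm equal to its spectral radius, so $\delta\le\delta(d)$ for all $d$. Since $K_j(d)\ge1$, condition (5) gives $\delta<1/\sqrt2$. Hence $(1-\delta)^{-1/2}<2$.

*Step 1: a null space inequality.* Let $h\in\mathbb C^n$ and let $S$ be $(\mathbf s,\mathbf M)$-sparse. We claim that

$$\|P_Sh\|_\omega\le\rho\|P_{S^c}h\|_\omega+2\|\kappa\|_2\|Uh\|_2. \tag{8}$$

Apply Lemma 1 to $v_j=P_jP_{S^c}h$ with $s=s_j$, obtaining $B_j$. The set $T=S\cup\bigcup_jB_j$ is $(2\mathbf s,\mathbf M)$-sparse. Let $U_T^\dagger$ be the pseudoinverse of $UP_T$. Then $\|U_T^\dagger\|\le2$ and

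$$P_Th=U_T^\dagger Uh-\sum_jU_T^\dagger U(v_j-P_{B_j}v_j). \tag{9}$$

Fix $j$, and let $x$ be one of the vectors that Lemma 1 provides for $v_j$. It lies in level $j$ and vanishes on $T$. The set $T\cup\operatorname{supp}x$ is $(2\mathbf s,\mathbf M)$-sparse, and $\kappa_j\|x\|_2\le\|v_j\|_\omega$.

Put $z=U_T^\dagger Ux$. The normal equations $P_TU^*U(x-z)=0$ can be written as $z=P_TE(x-z)$. Since $x$ and $z$ have disjoint supports, every $d$ with $\delta(d)<1$ gives

$$\|Dz\|_2^2\le\delta(d)^2\|D(x-z)\|_2^2=\delta(d)^2\big(d_j^2\|x\|_2^2+\|Dz\|_2^2\big).$$

By the Cauchy–Schwarz inequality,

$$\|P_Sz\|_\omega\le\sum_i\kappa_i\|P_iz\|_2\le\frac{\kappa_j}{d_j}\sqrt{K_j(d)}\,\|Dz\|_2\le\delta(d)\sqrt{\frac{K_j(d)}{1-\delta(d)^2}}\;\kappa_j\|x\|_2.$$

Taking the infimum over $d$ yields $\|P_Sz\|_\omega\le\rho\|v_j\|_\omega$. By convexity, the $j$th term of the sum in (9) obeys the same bound on $S$. Finally, $\|P_Su\|_\omega\le\|\kappa\|_2\|u\|_2$ for every $u$, which handles the first term of (9). This proves (8).

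*Step 2: proof of (6).* Let $h=\widetilde w-w$, so that $\|Uh\|_2\le2\epsilon$. Choose $S$ with $\|P_{S^c}w\|_\omega=\sigma(w)$. The inequality $\|w+h\|_\omega\le\|w\|_\omega$ gives $\|P_{S^c}h\|_\omega\le\|P_Sh\|_\omega+2\sigma(w)$. Together with (8), this gives

$$\|P_{S^c}h\|_\omega\le\frac{2\sigma(w)+4\|\kappa\|_2\epsilon}{1-\rho}.$$

Since $\|h\|_\omega\le(1+\rho)\|P_{S^c}h\|_\omega+4\|\kappa\|_2\epsilon$, estimate (6) follows.

*Step 3: proof of (7).* Apply Lemma 1 to each $P_jh$ with $s=s_j$. This writes $h$ as a convex combination of $(\mathbf s,\mathbf M)$-sparse vectors $X$ with

$$\|X\|_2^2\le\|h\|_2^2+\sum_j\frac{\|P_jh\|_1^2}{s_j}\le A:=\|h\|_2^2+\frac{K\|h\|_\omega^2}{\|\kappa\|_2^2}.$$

Any two such vectors $X,X'$ are supported on a common $(2\mathbf s,\mathbf M)$-sparse set. So $|\langle EX,X'\rangle|\le\delta A$, and therefore $|\langle Eh,h\rangle|\le\delta A$. Now $\|h\|_2^2=\|Uh\|_2^2-\langle Eh,h\rangle$, whence

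$$(1-\delta)\|h\|_2^2\le4\epsilon^2+\delta K\|h\|_\omega^2/\|\kappa\|_2^2.$$

Taking square roots and inserting (6) gives (7). ∎

### B. Proof of Corollary 1

Put $t=\delta\sqrt\Lambda$, $\tau=(1+t^2)/2$ and $q=\sqrt{\Lambda/\tau}$. If $i\sim j$, then one of $\kappa_i/\kappa_j$ and $\kappa_j/\kappa_i$ is at least 1. So $\Lambda\ge1$ and $q>1$.

Fix $j$, and let $r_i$ be the distance from $j$ to $i$ in the graph $\sim$. For levels not connected to $j$, let $r_i$ be a common large integer $R$. Take $d_i=q^{r_i}$.

For $z\in\mathbb C\setminus\{0\}$, let $D_z=\sum_iz^{r_i}P_i$. A non-zero block $P_iEP_k$ has $|r_i-r_k|\le1$. Hence $z^{-1}P_TD_zED_z^{-1}P_T$ is a matrix polynomial in $1/z$. On $|z|=1$ its norm is at most $\delta$, because $D_z$ is then unitary. The maximum principle at $z=q$ gives

$$\delta(d)\le q\delta=t/\sqrt\tau<1.$$

Every level at distance $r+1$ from $j$ is adjacent to one at distance $r$. So the sum of $\kappa_i^2$ over the levels at distance $r$ is at most $\Lambda^r\kappa_j^2$. Consequently

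$$K_j(d)\le\sum_{r\ge0}\tau^r+Kq^{-2R}.$$

Letting $R\to\infty$, we obtain

$$\rho^2\le\frac{t^2}{(1-\tau)(\tau-t^2)}=\Big(\frac{2t}{1-t^2}\Big)^2.$$

This is less than 1 when $t<\sqrt2-1$. ∎

### C. Proof of Corollary 2

We use $\gamma$ only as an upper bound, so by continuity we may assume $\gamma>0$. Let $\Theta$ be the matrix $(\theta_{ik})$ with its diagonal set to zero. Then $\kappa^\top\Theta\le\gamma\kappa^\top$ entrywise. Fix $j$ and $a>0$, and define

$$p=\sum_{r\ge0}(\tau\Theta/\gamma)^r(e_j+a\mathbf 1),\qquad d_i^2=\kappa_i/p_i.$$

The series converges, and $\kappa^\top p\le(\kappa_j+a\|\kappa\|_1)/(1-\tau)$. Moreover $p>0$, $p_j\ge1$ and $\Theta p\le(\gamma/\tau)p$. Therefore

$$K_j(d)=\frac{\kappa^\top p}{\kappa_jp_j}\le\frac{1+a\|\kappa\|_1/\kappa_j}{1-\tau}.$$

Let $x$ be supported on a $(2\mathbf s,\mathbf M)$-sparse set $T$, and put $u_k=\|P_kx\|_2$. As in Schur's test,

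$$\sum_id_i^2\Big(\sum_k\Theta_{ik}u_k\Big)^2\le\sum_i\frac{\kappa_i}{p_i}(\Theta p)_i\sum_k\Theta_{ik}\frac{u_k^2}{p_k}\le\frac{\gamma^2}\tau\sum_kd_k^2u_k^2.$$

So the off-diagonal blocks of $E$ contribute at most $\gamma/\sqrt\tau$ to $\delta(d)$. The block diagonal part commutes with $D$ and contributes at most $\delta_0$. Thus $\delta(d)\le\beta$, and letting $a\to0$ gives the bound on $\rho$. ∎

### D. Proof of Theorem 2

The construction is in the spirit of those in [2] and [6]. Put $r=\|\vartheta\|_2$ and $p=\lceil2s_j/r^2\rceil$, and take the levels large enough. Let $v$ have $p$ entries equal to $p^{-1/2}$ in level $j$. Let $u$ have $s_i$ entries equal to $\vartheta_i/(r\sqrt{s_i})$ in each level $i\ne j$.

The vectors $u$ and $v$ are orthonormal. So $I-uv^*-vu^*$ is positive semidefinite and annihilates $u+v$. Let $U$ be its square root. For every $(2\mathbf s,\mathbf M)$-sparse $T$ we have $\|P_Tv\|_2\le\sqrt{2s_j/p}\le r$. Since $\|P_iu\|_2=\vartheta_i/r$, part 1) follows.

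If $r\le1$, then $pr^2\le3s_j$, and so

$$\|v\|_\omega=\omega_j\sqrt p\le\frac{\sqrt3\,\kappa_j}r<\frac1r\sum_{i\neq j}\kappa_i\vartheta_i=\|u\|_\omega.$$

As $U(-v)=Uu$, the sparse vector $u$ is not a minimizer.

If $r>1$, then $p\le2s_j$. The null vector $u+v$ is then a difference of two distinct $(\mathbf s,\mathbf M)$-sparse vectors, which cannot both be recovered. ∎

### E. Proof of Theorem 3

Below, $C$ denotes constants that depend only on the wavelet and on fixed cutoff functions. We take $c\le1/8$, so that $L\ge8$.

We use the following consequence of Poisson summation. Suppose that $a$ is continuous and compactly supported, with an integrable Fourier transform. Then the multipliers $a(k/R)$ are bounded on $L^1(\mathbb T^2)$, uniformly in $R>0$.

Split $[-1,1]$ into intervals $J_\alpha$, $\alpha\in\mathcal A$, according to the nearest slope. Then $\alpha\in J_\alpha$ and $|J_\alpha|\le2/L$. Define $J'_\alpha$ from $\mathcal A'$ in the same way, and set

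$$V(k)=|k_1|\sum_{\alpha\in\mathcal A}|J_\alpha|\,\mathbf 1_{R_\alpha}(k)+|k_2|\sum_{\alpha\in\mathcal A'}|J'_\alpha|\,\mathbf 1_{R^\top_\alpha}(k).$$

The key estimate treats the lines as a quadrature rule in the slope. Rounding is handled by smooth majorants and minorants, a standard method in discrepancy theory [16].

**Lemma 2.** *Let $g$ have its spectrum in $0<|k|_\infty\le R$, and let $0<\zeta\le1/2$. Then*
$$\Big|\sum_k(V(k)-1)|\hat g(k)|^2\Big|\le8\zeta\|g\|_{L^2}^2+\frac{CR^2}{\zeta L}\|g\|_{L^1}^2.$$

*Proof.* Put $F=|\hat g|^2$ and $\Phi(\alpha)=\sum_t|t|F(t,[\alpha t])$. Substituting $v=\alpha t$ gives

$$\int_{-1}^1\Phi=\sum_{|k_2|<|k_1|}F(k)+\frac12\sum_{|k_2|=|k_1|}F(k).$$

This integral and its reflected counterpart add up to $\|g\|_{L^2}^2$. By symmetry, it therefore suffices to bound $\sum_{\alpha\in\mathcal A}|J_\alpha|\Phi(\alpha)-\int_{-1}^1\Phi$ by half of the stated quantity.

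Fix a smooth probability density $\varphi$ supported in $(-1,1)$. Let $\beta_\pm$ be the convolution of $\zeta^{-1}\varphi(\cdot/\zeta)$ with the indicator of $[-\frac12\mp\zeta,\frac12\pm\zeta]$. Then $0\le\beta_-\le\beta_+\le1$. Also $\beta_+=1$ on $[-\frac12,\frac12]$, and $\beta_-=0$ outside $(-\frac12,\frac12)$. Moreover

$$\int(\beta_+-\beta_-)=4\zeta,\qquad|\hat\beta_\pm(\xi)|\le C(1+|\xi|)^{-1}(1+\zeta|\xi|)^{-2}.$$

Define $\Phi_\pm(\alpha)=\sum_k|k_1|F(k)\beta_\pm(\alpha k_1-k_2)$. Since $F\ge0$,

$$\Phi_-\le\Phi\le\Phi_+,\qquad\int_{-1}^1(\Phi_+-\Phi_-)\le4\zeta\|g\|_{L^2}^2. \tag{10}$$

By Fourier inversion, $\Phi_\pm'(\alpha)=\int\hat\beta_\pm(\xi)\,\xi\,H(\alpha\xi,-\xi)\,d\xi$, where

$$H(z)=2\pi i\sum_kk_1|k_1|F(k)e^{2\pi ik\cdot z}.$$

The region $q-1\le|\xi|\le q$, $|v|\le q$ consists of $4q$ unit squares. Hence

$$\int_{-1}^1|\Phi_\pm'|\le\int|\hat\beta_\pm(\xi)|\int_{-|\xi|}^{|\xi|}|H(v,-\xi)|\,dv\,d\xi\le C\sum_{q\ge1}\frac{\|H\|_{L^1}}{(1+\zeta(q-1))^2}\le\frac C\zeta\|H\|_{L^1}.$$

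The $F(k)$ are the Fourier coefficients of the autocorrelation of $g$, whose $L^1$ norm is at most $\|g\|_{L^1}^2$. The function $H$ is obtained from it by the multiplier $2\pi iR^2a(k/R)$. Here $a(\xi)=\xi_1|\xi_1|\chi(\xi_1)\chi(\xi_2)$, and $\chi$ is a smooth cutoff equal to 1 on $[-1,1]$. Both one-variable factors of $a$ are $C^1$ with compact support, so $\hat a$ is integrable. Thus $\|H\|_{L^1}\le CR^2\|g\|_{L^1}^2$.

Finally,

$$\Big|\sum_\alpha|J_\alpha|\Phi_\pm(\alpha)-\int_{-1}^1\Phi_\pm\Big|\le\frac2L\int_{-1}^1|\Phi_\pm'|\le\frac{CR^2}{\zeta L}\|g\|_{L^1}^2.$$

Combining this with (10) proves the lemma. ∎

*The weights.* Fix smooth real functions $\phi_b$, $b\ge0$, with $\sum_b\phi_b^2=1$. We require that $\phi_0$ vanishes for $|\xi|_\infty\ge2$, and that $\phi_b=\phi(2^{-b}\cdot)$ for $b\ge1$, where $\phi$ vanishes outside $1/2<|\xi|_\infty<2$. Put $b_1=\infty$ in case 1) and $b_1=\log_2N-2$ in case 2). Define

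$$W=\sum_{b\le b_1}\phi_b^2V_b,\qquad V_b=\begin{cases}1&\text{if }2^{b+2}\le L,\\V&\text{otherwise.}\end{cases}$$

Every $k$ with $|k|_\infty<L/2$ lies on one of the lines. Indeed, if $|k_2|\le|k_1|$ and $k\ne0$, a slope $\alpha$ within $1/L$ of $k_2/k_1$ has $|\alpha k_1-k_2|<1/2$. The other case is symmetric. It follows that $W\hat f_x$ vanishes outside $\Omega$ for every $x$.

For $f=f_x$, let $f_b$ have Fourier coefficients $\phi_b\hat f$. With $f'=f_{x'}$, we then have

$$\langle Ex,x'\rangle=\sum_{b\le b_1}\sum_k(V_b(k)-1)\hat f_b(k)\overline{\hat f'_b(k)}-\sum_{b>b_1}\langle f_b,f_b'\rangle. \tag{11}$$

*Localisation of the levels.* If $x$ is supported in level $i$, then

$$\|f_b\|_{L^2}\le C2^{-|b-i|}\|x\|_2,\qquad2^b\|f_b\|_{L^1}\le C2^{-|b-i|}\|x\|_1. \tag{12}$$

To see this, note that $\|f\|_{L^2}=\|x\|_2$ and $\|f\|_{L^1}\le C2^{-i}\|x\|_1$. This gives (12) for Meyer wavelets, for which $f_b=0$ unless $i-2\le b\le i+1$. For compactly supported wavelets, it gives (12) when $b\le i$ and $i=1$, and it gives the $L^1$ bound for all $b\le i$.

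For $b>i$ and $p=1,2$, the bounded overlap of the supports gives
$$\|f_b\|_{L^p}\le C4^{-b}\|\Delta f\|_{L^p}\le C4^{i-b}2^{i(1-2/p)}\|x\|_p.$$

For $b\le i$ and $i\ge2$, each wavelet has a one-variable factor of mean zero, whose primitive has compact support. So $f=\operatorname{div}G$ with $\|G\|_{L^2}\le C2^{-i}\|x\|_2$, and hence $\|f_b\|_{L^2}\le C2^{b-i}\|x\|_2$. This proves (12).

*The constants $\theta_{ij}$.* Put $\zeta=\sqrt{s/L}$, and consider the norm

$$\mathcal N_b(g)=\sqrt\zeta\,\|g\|_{L^2}+(\zeta L)^{-1/2}2^b\|g\|_{L^1}.$$

The terms of the first sum in (11) with $V_b=1$ vanish, and these include $b=0$. By Lemma 2 and polarisation, each remaining term is at most $C\mathcal N_b(f_b)\mathcal N_b(f_b')$ in modulus.

If $x$ is a $2s$-sparse unit vector in level $i$, then $\|x\|_1\le\sqrt{2s}$, so (12) gives $\mathcal N_b(f_b)\le C\sqrt\zeta\,2^{-|b-i|}$. Whenever $s_i=s_j=s$, we conclude that

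$$\theta_{ij}\le C\zeta\sum_{b\ge0}2^{-|b-i|-|b-j|}+C\sum_{b>b_1}2^{-|b-i|-|b-j|}.$$

In case 1), a level $i$ with $2^i\le L/8$ meets only bands with $b\le i+1$, and these have $V_b=1$. So $\theta_{ij}=\theta_{ji}=0$ for all $j$, whatever $s_i$ is.

In both cases, therefore, $\theta_{ij}\ne0$ only if $\kappa_i=\kappa_j$. Summing the geometric series gives

$$\max_j\sum_i\theta_{ij}\le C\Big(\sqrt{s/L}+2^{l-b_1}\Big).$$

The left side bounds $\delta_0$ and $\gamma$. By Schur's test, it also bounds $\delta$. For suitable constants in the statement, it is at most $1/10$. Corollary 2 with $\tau=1/2$ then gives $\rho\le1/2$.

A minimizer in the last assertion satisfies $U\widetilde w=Uw$ and $\|\widetilde w\|_1\le\|w\|_1$. By (6), it equals $w$. ∎

### F. Proof of Theorem 4

Assume $\delta\le1/2$, and put $\nu=2^j$ and $q=16Q\le\nu/128$. Let $\psi_p$, $p\in(\mathbb Z/\nu\mathbb Z)^2$, be the translates of one wavelet in level $j$. Then $\hat\psi_p(k)=e^{-2\pi ik\cdot p/\nu}\hat\psi_0(k)$.

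Since $\sum_\Omega W|\hat\psi_0|^2\ge1/2$, some line carries at least $1/(2Q)$ of this sum. By symmetry we may take it to be $R_\alpha$.

Among the integers $a\in[0,\nu/8]$, at least $q$ have the fractional parts of $\alpha a$ in a common interval of length $1/16$. Subtracting the least of them, we obtain $q$ points $p\in\mathbb Z^2$, distinct modulo $\nu$, with
$$0\le p_2\le\nu/8,\qquad|p_1+\alpha p_2|\le1/16.$$
If $k\in R_\alpha$ and $\hat\psi_0(k)\ne0$, then $|k_1|\le4\nu/3$ and $|k_2-\alpha k_1|\le1/2$. Therefore

$$\frac{|k\cdot p|}\nu\le\frac43\cdot\frac1{16}+\frac12\cdot\frac18<\frac16,$$

and each phase $e^{-2\pi ik\cdot p/\nu}$ has real part at least $1/2$. The vector $x$ with coefficient 1 on these $q$ wavelets, and 0 elsewhere, thus satisfies

$$\|Ux\|_2^2\ge\frac{q^2}4\cdot\frac1{2Q}=2\|x\|_2^2.$$

Split $x$ into $t=\lceil q/s_j\rceil$ disjointly supported $s_j$-sparse pieces $x_1,\dots,x_t$. Then

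$$\|x\|_2^2\le\langle Ex,x\rangle\le\delta\Big(\sum_i\|x_i\|_2\Big)^2\le t\delta\|x\|_2^2.$$

As $\delta\le1/2$, we have $t\ge2$. Hence $t\le2q/s_j$, and so $\delta\ge s_j/(32Q)$. ∎

## VI. Remaining questions

We do not claim that the numerical constants in Corollaries 1 and 2 are optimal, apart from the limit $1/\sqrt2$.

Theorem 3 establishes the conjecture of [1] only after density compensation, and only for the wavelets stated. It does not cover the Haar or DB2 wavelets, nor the finest scales of a square discrete wavelet transform. Whether the same number of lines suffices in those cases is left open.
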